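\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,times}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{claim}{Claim}
\newtheorem{problm}{Problem}

\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{{\bm K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Reconstruction of Spherical Harmonic Expansions\\ from Uniform Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

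\begin{document}
\maketitle

\begin{abstract}
Let $\beta$ be the dimension of the space of spherical harmonics of degree at most $q$ on $\Sp$. We show that $\beta/\epsilon+C\beta$ evaluations at independent uniform points suffice to recover the degree-$q$ expansion of any $f\in L^2(\Sp)$, with expected squared error at most $\epsilon$ times the energy of $f$ in the higher degrees. The constant $C$ depends on neither $q$ nor $d$. No algorithm achieves this with fewer than $\beta/\epsilon$ evaluations, even if it chooses them adaptively. This closes the logarithmic gap left by Zandieh, Han and Avron and determines the leading constant. Earlier bounds without the logarithm required specially designed, dependent sample points. A uniform sample of linear size can be badly conditioned, so our proof controls the whole distribution of its small eigenvalues, and our algorithm uses a polynomial taper to limit their effect. The running time is $\bigo(\beta^2d/\epsilon+\beta^\omega)$.
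\end{abstract}

\section{Introduction}

Fitting a low-degree polynomial to scattered measurements is a basic way to learn a function. When the measurements are indexed by directions, as in geodesy, cosmology and imaging, the domain is a sphere and the polynomials are sums of spherical harmonics. Two questions arise: how many measurements are needed, and how much is gained by choosing their locations carefully?

Every $f\in L^2(\Sp)$ splits orthogonally as $f=f^{(q)}+f^\perp$, where $f^{(q)}$ collects the harmonics of degree at most $q$. The component $f^{(q)}$ lies in a space of finite dimension $\beta=\beta_{q,d}$. The remainder $f^\perp$ acts as noise, and nothing is assumed about it. We study the following problem of Zandieh, Han and Avron~\cite{ZHA}.

\begin{problm}[Informal Version of Problem~\ref{prob:main}]\label{prob:informal}
Given $q\ge1$ and $\epsilon\in(0,1]$, use few evaluations of an unknown $f\in L^2(\Sp)$ to compute a polynomial $y$ of degree at most $q$ with $\|y-f^{(q)}\|^2\le\epsilon\|f^\perp\|^2$.
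\end{problm}

The main theorem of~\cite{ZHA} solves this problem with probability $1-\delta$ from $s=\bigo(\epsilon^{-2}\beta(\log\beta+\delta^{-1}))$ independent uniform points. It takes time $\bigo(s^2d+s^\omega)$, where $\omega$ is the exponent of matrix multiplication, and is accompanied by the lower bound $s\ge\beta$. To our knowledge, the best earlier bound for uniform points that holds for all $q$ and $d$ is $\bigo(\beta\log\beta+\beta/\epsilon)$, at constant confidence.

The logarithm reflects a real obstacle. Those analyses show that the sample preserves the norm of every polynomial. For fixed $d$ and large $q$, however, $\bigo(\beta)$ uniform points leave empty caps of radius much larger than $1/q$~\cite{RS}, and a polynomial of degree $q$ can concentrate in such a cap. We show that the logarithm can be removed nonetheless.

\subsection{Our Main Results}

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}]
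There is an absolute constant $C$ such that, for all $d\ge2$ and $q\ge1$, Problem~\ref{prob:informal} can be solved in expectation from $\beta/\epsilon+C\beta$ independent uniform samples, in time $\bigo(\beta^2d/\epsilon+\beta^\omega)$. It can be solved with probability $1-\delta$ from $\bigo(\epsilon^{-1}\beta\log(1/\delta))$ such samples.
\end{theorem}

The lower bounds apply to every way of choosing the points.

\begin{theorem}[Informal Version of Theorem~\ref{thm:lower}]
A randomized adaptive algorithm needs at least $\beta/\epsilon$ evaluations to solve Problem~\ref{prob:informal} in expectation, and $\Omega(\beta/\epsilon)$ to solve it with probability $1/10$. If $\epsilon$ is below a threshold depending only on $d$, it needs $\Omega(\epsilon^{-1}\beta\log(1/\delta))$ evaluations to solve it with probability $1-\delta$.
\end{theorem}

Thus the sample complexity in expectation is determined up to an additive $\bigo(\beta)$, and no design can save more than $\bigo(\beta)$ evaluations over uniform sampling. Table~\ref{tab} compares the upper bounds.

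\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Reference & Points & Number of samples & Guarantee\\
\hline
\cite{ZHA} & i.i.d.\ uniform & $\bigo(\epsilon^{-2}\beta(\log\beta+1/\delta))$ & probability $1-\delta$\\
\cite{CDL,CP} & i.i.d.\ uniform & $\bigo(\beta\log\beta+\beta/\epsilon)$ & constant probability\\
\cite{CP} & designed & $\bigo(\beta/\epsilon)$ & expectation\\
\cite{DC} & designed & $\beta/\epsilon+\bigo(\beta/\epsilon^{3/4})$ & expectation\\
\hline
Theorem~\ref{thm:main} & i.i.d.\ uniform & $\beta/\epsilon+\bigo(\beta)$ & expectation\\
Theorem~\ref{thm:main} & i.i.d.\ uniform & $\bigo(\epsilon^{-1}\beta\log(1/\delta))$ & probability $1-\delta$\\
\hline
\end{tabular}
\caption{Sample bounds for Problem~\ref{prob:informal}. All implied constants are absolute.}\label{tab}
\end{table}

The upper bound has three ingredients. First, only a small fraction of the eigenvalues of the sampled Gram operator lie below $1/16$, and this fraction decreases very quickly with $d$. Second, a localization argument shows that extremely small eigenvalues are rare enough for their inverse squares to be summed. Localization loses factors of order $d^{\bigo(d)}$, and the first estimate is strong enough to pay for them. Third, a tapered form of least squares turns these spectral bounds into a constant-factor approximation for arbitrary $f^\perp$. Two gradient steps on fresh samples then give the sharp leading term.

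The constant $C$ that the proof gives is very large, and we make no claim about practical performance. We also leave open whether ordinary least squares succeeds with $\bigo(\beta/\epsilon)$ uniform samples for all $q$ and $d$.

\subsection{Related Work}

Least squares with independent points in a general $\beta$-dimensional space was analyzed by Cohen, Davenport and Leviatan~\cite{CDL}. For general spaces the term $\beta\log\beta$ is necessary, by a coupon collector argument~\cite{CP}. Chen and Price~\cite{CP} avoided it by drawing each point from a distribution that depends on the previous ones. Cohen and Dolbeault~\cite{CD} obtained a linear sample size by subsampling, and Dolbeault and Chkifa~\cite{DC} obtained the leading constant one with a sequential design. See~\cite{KU} for a survey. None of these linear-size results applies when the data arrive at independent uniform locations. Our lower bound adapts the Gaussian noise argument of~\cite{CP} and~\cite[Remark~3.5]{DC} to exact evaluations on the sphere.

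Krieg, Novak and Sonnleitner~\cite{KNS} showed that uniform points give optimal randomized $L^2$ rates for Sobolev classes, because large holes are rare. The same intuition underlies our work. Their bounds are relative to a smoothness norm and have dimension-dependent constants, whereas Problem~\ref{prob:informal} requires exact recovery of polynomials, including inside the holes. For fixed $q$, lower-tail bounds for covariance matrices~\cite{Oli} and hypercontractivity give a linear sample size with a constant exponential in $q$. The limiting spectrum for fixed $q$ and $d\to\infty$ is described in~\cite{Mis,LY}.

Several ideas in the proof come from elsewhere. Lemma~\ref{lem:gap} follows the intrinsic freeness principle of Bandeira, Boedihardjo and van Handel~\cite{BBH}, and Claim~\ref{cl:four} plays the role of their bound on crossings. Estimating a density of small eigenvalues through rare local events is the method used for Lifshitz tails of random Schr\"odinger operators~\cite{Kir}. Multiplying by a peaked polynomial of low degree is a classical device, used on the sphere in~\cite{MO}. Claim~\ref{cl:helly} is the sample compression argument of scenario optimization~\cite{CC}. The confidence is boosted by the standard median selection rule~\cite{HS}.

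\section{Mathematical Preliminaries}

Put $D=d-1\ge1$, and let $\mu$ be the uniform probability measure on $\Sp$. Norms and inner products of functions are those of $L^2(\mu)$ unless marked otherwise. We write $B(x,\theta)$ for the cap with center $x$ and angular radius $\theta$, and $u\otimes u$ for the operator $p\mapsto\langle u,p\rangle u$. The letter $c$ denotes positive absolute constants that may change from line to line.

Let $\Hc^{(j)}$ be the span of the spherical harmonics of degree at most $j$. It consists of the restrictions to $\Sp$ of polynomials of degree at most $j$, so $\Hc^{(i)}\cdot\Hc^{(j)}\subseteq\Hc^{(i+j)}$. Its dimension is $\beta_j=\binom{j+D}{D}+\binom{j+D-1}{D}$, and $\beta=\beta_q$. From $\binom{j+D}{D}=\prod_{i=1}^D(1+j/i)$ we get
\begin{equation}\label{eq:dim}
\beta_j\ge\max\{j,(j/D)^D\},\qquad \frac{\beta_{j'}}{\beta_j}\le2\Big(\frac{j'+1}{j+1}\Big)^D\quad\text{for }j'\ge j.
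\end{equation}
A nonzero element of $\Hc^{(j)}$ vanishes only on a null set. Hence, almost surely, the values at $\beta_j$ or more independent uniform points determine every element of $\Hc^{(j)}$.

\subsection{Kernels and Polynomial Inequalities}

Let $\Kc^{(j)}$ be the orthogonal projection onto $\Hc^{(j)}$ and $k_j$ its kernel, so that $p(x)=\langle p,k_j(\cdot,x)\rangle$ for $p\in\Hc^{(j)}$. By the addition theorem, $k_j(x,y)=C_j^{d/2}(\langle x,y\rangle)+C_{j-1}^{d/2}(\langle x,y\rangle)$ is a sum of two Gegenbauer polynomials, and $k_j(x,x)=\beta_j$. Consequently, for $p\in\Hc^{(j)}$ and any orthonormal family $(\psi_\ell)$ in $\Hc^{(j)}$,
\begin{equation}\label{eq:lev}
\|p\|_\infty^2\le\beta_j\|p\|^2,\qquad \sum_\ell\psi_\ell(x)^2\le\beta_j\quad\text{for all }x.
\end{equation}
In particular $\|p\|_4^4\le\beta_j\|p\|^4$. The next lemma improves this inequality in high dimension, for every degree.

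\begin{lemma}[Fourth Moments]\label{lem:fourth}
For $j\ge1$ let $\eta_j\le1$ be the least number such that $\|p\|_4^4\le\eta_j\beta_j\|p\|^4$ for all $p\in\Hc^{(j)}$. Then
\[
\eta_j\le\frac{10\min\{j,D\}}{D}\,e^{-\min\{j,D\}/50}.
\]
\end{lemma}

We also need some classical estimates with explicit dependence on $D$.

\begin{lemma}[Caps, Windows and Level Sets]\label{lem:remez}
Let $x\in\Sp$, $\theta\in(0,1]$, $j\ge1$ and $v>0$.
\begin{enumerate}
\item[(a)] $(\theta/\pi)^D\le\mu(B(x,\theta))\le\theta^D$.
\item[(b)] Some $\chi\in\Hc^{(j)}$ satisfies $\chi(x)=\|\chi\|_\infty=1$ and $|\chi|\le2e^{-j\theta}$ outside $B(x,\theta)$.
\item[(c)] If $F\in\Hc^{(j)}$ and $F(x)\ge e^v$, then $\mu\{|F|\le1\}\le2De^{-v/(2j)}$.
\item[(d)] If in addition $v\le j$, then $\mu\{|F|>1\}\ge(v/(2\pi j))^D$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Reconstruction of $L^2(\Sp)$ Functions from Uniform Samples}

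We now state the problem precisely.

\begin{problm}\label{prob:main}
Let $d\ge2$, $q\ge1$ and $\epsilon\in(0,1]$. An algorithm evaluates a square-integrable function $f:\Sp\to\mathbb R$ at no more than $s$ points and returns $y\in\Hc^{(q)}$. Write $f^{(q)}=\Kc^{(q)}f$ and $f^\perp=f-f^{(q)}$. The algorithm solves the problem \emph{in expectation} if, for every $f$,
\[
\E\|y-f^{(q)}\|^2\le\epsilon\|f^\perp\|^2.
\]
It solves the problem \emph{with probability $1-\delta$} if, for every $f$, the inequality $\|y-f^{(q)}\|^2\le\epsilon\|f^\perp\|^2$ holds with at least that probability.
\end{problm}

Our construction uses degrees slightly larger than $q$. Throughout, let
\begin{equation}\label{eq:param}
r=\lfloor q/D\rfloor,\quad Q=q+r,\quad m=q+3r,\quad n=2t\beta_m,\quad \Gamma=\frac{\beta_m}{\beta_r},\quad U=\min\{q,D\}^{11}\log(8D),
\end{equation}
where the integer $t\ge128$ is a sufficiently large absolute constant. These parameters satisfy
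\begin{equation}\label{eq:facts}
\beta_m\le2e^3\beta,\qquad \Gamma\le(8D)^{\min\{q,D\}}\le e^U,\qquad \eta_j^{-1/10}\ge cU\quad\text{for }q\le j\le m.
\end{equation}
The first bound follows from \eqref{eq:dim}. For the second, $m+1\le(D+3)(r+1)$ gives $\Gamma\le2(D+3)^D$, and if $q<D$ then $\Gamma=\beta_q\le2(D+1)^q$. The third follows from Lemma~\ref{lem:fourth}, since $\min\{j,D\}=\min\{q,D\}$ for $q\le j\le m$. In particular $n=\bigo(\beta)$.

\subsection{Small Eigenvalues under Uniform Sampling}

Let $w_1,w_2,\dots$ be independent points with law $\mu$.

\begin{defn}[Sampled Gram Operator]
Let $G_{j,h}=\frac1h\sum_{i=1}^hk_j(\cdot,w_i)\otimes k_j(\cdot,w_i)$, acting on $\Hc^{(j)}$. Thus $\langle p,G_{j,h}p\rangle=\frac1h\sum_{i\le h}p(w_i)^2$. Let $N_{j,h}(\tau)$ be the expected number of its eigenvalues in $[0,\tau]$, divided by $\beta_j$.
\end{defn}

The matrix Chernoff method bounds $N_{j,h}(1/16)$ by $e^{-ch/\beta_j}$, which is only a constant when $h=\bigo(\beta_j)$. We need a bound that benefits from Lemma~\ref{lem:fourth}.

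\begin{lemma}[Few Eigenvalues Are Small]\label{lem:gap}
If $j\ge1$ and $h\ge128\beta_j$, then
\[
N_{j,h}(1/16)\le2\exp\Big(-\tfrac1{32}(h/\beta_j)^{4/5}\eta_j^{-1/10}\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:gap}. Together with \eqref{eq:facts} it gives
\begin{equation}\label{eq:gap}
\max\{N_{Q,n}(1/16),\,N_{m,n/2}(1/16)\}\le2\exp(-ct^{4/5}U).
\end{equation}
This does not say how close to zero the exceptional eigenvalues are. To find out, we look at the places where a polynomial can be much larger than its sampled values.

\begin{defn}[Unstable Points]
A point $x$ is \emph{$v$-unstable} if some $g\in\Hc^{(q+2r)}$ satisfies
\[
g(x)^2>e^{2v}\sum_{i=1}^ng(w_i)^2+\frac{\beta_r}{2}\|g\|^2.
\]
\end{defn}

\begin{lemma}[Unstable Points Are Rare]\label{lem:unstable}
There are absolute constants $C_1$ and $t_0$ such that, for $t\ge t_0$ and $v\ge C_1U$, each fixed $x\in\Sp$ is $v$-unstable with probability at most $e^{-8v}$.
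\end{lemma}

The proof is in Appendix~\ref{app:unstable}. The two lemmas together control the whole lower end of the spectrum.

\begin{theorem}[Distribution of the Small Eigenvalues]\label{thm:tail}
If $t$ is a sufficiently large absolute constant, then $N_{Q,n}(\tau)\le\Gamma^{-2}\tau^3$ for all $0<\tau\le1/16$.
\end{theorem}

\begin{proof}
Let $\tau_0=(16t)^{-4}e^{-(2C_1+6)U}$. For $\tau_0\le\tau\le1/16$ the claim follows from \eqref{eq:gap}. Indeed $U\ge1$ and $\Gamma\le e^U$, so $2\exp(-ct^{4/5}U)\le\Gamma^{-2}\tau_0^3$ once $t$ exceeds an absolute constant.

Let $\tau<\tau_0$ and define $v$ by $e^{2v}=1/(8t\Gamma\tau)$. Then $v\ge C_1U$. Let $S$ be the set of $v$-unstable points. The kernel $\rho=k_r/\beta_r$ satisfies
\begin{equation}\label{eq:rho}
\rho(x,x)=1,\qquad|\rho|\le1,\qquad\int\rho(x,y)^2\,d\mu(x)=1/\beta_r.
\end{equation}
Let $\psi$ be a unit eigenfunction of $G_{Q,n}$ with eigenvalue at most $\tau$. For $x\notin S$, the choice $g=\rho(x,\cdot)\psi\in\Hc^{(q+2r)}$ gives
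\[
\psi(x)^2\le e^{2v}\sum_{i=1}^n\rho(x,w_i)^2\psi(w_i)^2+\frac{\beta_r}{2}\int\rho(x,y)^2\psi(y)^2\,d\mu(y).
\]
Integrating over $x\notin S$ yields $\int_{S^c}\psi^2\,d\mu\le e^{2v}n\tau/\beta_r+1/2=3/4$. So every such eigenfunction has $\int_S\psi^2\,d\mu\ge1/4$. By \eqref{eq:lev}, there are at most $4\beta_Q\mu(S)$ orthonormal ones. Lemma~\ref{lem:unstable} now gives
\[
N_{Q,n}(\tau)\le4e^{-8v}=4(8t\Gamma\tau)^4\le\Gamma^{-2}\tau^3,
\]
where the last step uses $\tau\le(16t)^{-4}\Gamma^{-6}$.
\end{proof}

\subsection{Constant-Factor Approximation via Tapered Least Squares}

A fixed function $f^\perp$ might correlate with the few badly sampled directions, so Theorem~\ref{thm:tail} does not by itself bound the error of least squares. We therefore taper the data around the point at which we predict.

Let $(\lambda_\ell,\psi_\ell)$ be an orthonormal eigensystem of $G_{Q,n}$. Almost surely all $\lambda_\ell$ are positive. The least-squares fit in $\Hc^{(Q)}$ to values $a_1,\dots,a_n$ at $w_1,\dots,w_n$ is $\sum_ia_ib_i$, where
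\begin{equation}\label{eq:b}
b_i=\frac1n\sum_\ell\lambda_\ell^{-1}\psi_\ell(w_i)\,\psi_\ell.
\end{equation}

\begin{defn}[Tapered Least Squares]
With $\rho=k_r/\beta_r$, define $\Tc f\in\Hc^{(q+2r)}$ by
\[
[\Tc f](x)=\sum_{i=1}^nb_i(x)\,\rho(x,w_i)\,f(w_i).
\]
\end{defn}

In words, we fit $\rho(x,\cdot)f$ by least squares and evaluate the fit at $x$. If $q<D$, then $\rho\equiv1$ and this is the estimator of~\cite{ZHA}.

\begin{theorem}[Constant-Factor Approximation]\label{thm:taper}
For every $f\in L^2(\Sp)$ we have $\E\|\Tc f-f^{(q)}\|^2\le25\|f^\perp\|^2$.
\end{theorem}

\begin{proof}
If $p\in\Hc^{(q)}$, then $\rho(x,\cdot)p\in\Hc^{(Q)}$ is fitted exactly, so $\Tc p=p$. Hence $\Tc f-f^{(q)}=\Tc f^\perp$. Split \eqref{eq:b} as $b_i=b_i^++b_i^-$, according to whether $\lambda_\ell>1/16$ or $\lambda_\ell\le1/16$. Split $\Tc=\Tc^++\Tc^-$ in the same way.

\paragraph{Large Eigenvalues.} The vectors $(\psi_\ell(w_i)/\sqrt{n\lambda_\ell})_{i\le n}$ are orthonormal in $\mathbb R^n$. Therefore $\|\sum_ia_ib_i^+\|^2\le\frac{16}{n}\sum_ia_i^2$ for all $a\in\mathbb R^n$. Rescaling an orthonormal basis of $\Hc^{(r)}$, write $\rho(x,y)=\sum_j\varphi_j(x)\varphi_j(y)$ with $\sum_j\varphi_j^2\equiv1$. The Cauchy--Schwarz inequality in $j$ gives
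\[
\|\Tc^+f^\perp\|^2\le\sum_j\Big\|\sum_i\varphi_j(w_i)f^\perp(w_i)\,b_i^+\Big\|^2\le\frac{16}{n}\sum_if^\perp(w_i)^2.
\]
The right side has expectation $16\|f^\perp\|^2$.

\paragraph{Small Eigenvalues.} Let $\Psi(x)=\sum_ib_i^-(x)^2=\frac1n\sum_{\lambda_\ell\le1/16}\psi_\ell(x)^2/\lambda_\ell$. The Cauchy--Schwarz inequality in $i$ gives
\[
\|\Tc^-f^\perp\|^2\le\sum_iY_i\,f^\perp(w_i)^2,\qquad Y_i=\int\Psi(x)\rho(x,w_i)^2\,d\mu(x).
\]
Rotating all sample points together leaves $Y_i$ unchanged, so $\E[Y_i\mid w_i]$ is constant. It follows that $\E\|\Tc^-f^\perp\|^2\le\|f^\perp\|^2\,\E\sum_iY_i$.

Integration by parts and Theorem~\ref{thm:tail} give
\[
\frac1{\beta_Q}\E\sum_{\lambda_\ell\le1/16}\lambda_\ell^{-2}=256\,N_{Q,n}(1/16)+2\int_0^{1/16}\tau^{-3}N_{Q,n}(\tau)\,d\tau\le\frac{3}{16\Gamma^2}.
\]
By \eqref{eq:lev} we have $\Psi^2\le\beta_Qn^{-2}\sum_{\lambda_\ell\le1/16}\psi_\ell^2\lambda_\ell^{-2}$. Since $\Gamma\ge\beta_Q/\beta_r$, this yields $\E\int\Psi^2\,d\mu\le\frac3{16}(\beta_r/n)^2$. By \eqref{eq:rho}, for every $x$,
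\[
\E\Big(\sum_i\rho(x,w_i)^2\Big)^2\le\frac n{\beta_r}+\Big(\frac n{\beta_r}\Big)^2\le2\Big(\frac n{\beta_r}\Big)^2.
\]
One more application of Cauchy--Schwarz gives $\E\sum_iY_i\le\sqrt{3/8}\le1$.

Combining the two parts, $\E\|\Tc f^\perp\|^2\le(4+1)^2\|f^\perp\|^2$.
\end{proof}

\subsection{Efficient Solution with the Optimal Leading Constant}

Algorithm~\ref{alg} computes $\Kc^{(q)}\Tc f$ and then takes two gradient steps on a second batch of points. Like the algorithm of~\cite{ZHA}, it uses only kernel matrices and needs no basis of spherical harmonics. The symbols $\circ$ and $\dagger$ denote the entrywise product and the pseudoinverse.

\begin{algorithm}[h]
\caption{Tapered Spherical Harmonic Expansion}\label{alg}
\begin{algorithmic}[1]
\State {\bf input:} $d\ge2$, $q\ge1$, $\epsilon\in(0,1]$
\State Take $r$ and $n$ from \eqref{eq:param}, and let $n'=\lceil\beta(\epsilon^{-1}+156)\rceil$
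\State Draw independent uniform points $w_1,\dots,w_n$ and $w_1',\dots,w'_{n'}$
\State Query $\bm f=(f(w_i))_{i\le n}$ and $\bm f'=(f(w_i'))_{i\le n'}$
\State Form $\K_j=[k_j(w_i,w_\ell)]_{i,\ell\le n}$ for $j\in\{r,q,q+r,q+2r\}$, and $\bm M=[k_q(w_i',w_\ell)]_{i\le n',\,\ell\le n}$
\State $\bm z\gets\beta_r^{-1}\,\K_{q+2r}^\dagger\big((\K_{q+r}\K_{q+r}^\dagger)\circ\K_r\big)\bm f$\label{line:taper}
\State {\bf repeat twice:} $\bm z\gets\bm z+\frac1{n'}\K_q^\dagger\bm M^\top(\bm f'-\bm M\bm z)$\label{line:step}
\State {\bf return} $y=\sum_{i=1}^n\bm z_i\,k_q(\cdot,w_i)$
\end{algorithmic}
\end{algorithm}

We use the cost model of~\cite{ZHA}. Arithmetic is exact, a Gegenbauer polynomial is evaluated in constant time, and an $n\times n$ pseudoinverse costs $\bigo(n^\omega)$.

\begin{theorem}[Optimal Spherical Harmonic Reconstruction]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d\ge2$, $q\ge1$ and $\epsilon\in(0,1]$. Algorithm~\ref{alg} evaluates $f$ at no more than $\beta/\epsilon+C\beta$ independent uniform points, and for every $f\in L^2(\Sp)$ its output satisfies
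\[
\E\|y-f^{(q)}\|^2\le\epsilon\,\|f-f^{(q)}\|^2.
\]
It runs in time $\bigo(\beta^2d/\epsilon+\beta^\omega)$, and $y$ can be evaluated at a point in time $\bigo(\beta d)$. Moreover, for $\delta\in(0,1/2]$, Problem~\ref{prob:main} can be solved with probability $1-\delta$ from $\bigo(\epsilon^{-1}\beta\log(1/\delta))$ independent uniform points.
\end{theorem}

The proof is in Appendix~\ref{app:alg}.

\section{Lower Bounds on the Number of Evaluations}

We now show that adaptive queries cannot improve the leading term of Theorem~\ref{thm:main}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider a randomized algorithm that makes at most $s$ possibly adaptive queries.
\begin{enumerate}
\item[(a)] If it solves Problem~\ref{prob:main} in expectation, then $s\ge\beta/\epsilon$.
\item[(b)] If it solves Problem~\ref{prob:main} with probability $1/10$, then $s\ge\beta/(13\epsilon)$.
\item[(c)] If it solves Problem~\ref{prob:main} with probability $1-\delta$, where $0<\delta\le1/4$ and $\epsilon\le\frac18(\pi D)^{-D}$, then $s\ge\frac{\beta}{16\epsilon}\log\frac1\delta$.
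\end{enumerate}
\end{theorem}

We prove (a) and (b) here, and (c) in Appendix~\ref{app:lower}.

\paragraph{Hard Input Distribution.} Partition $\Sp$ into $L$ cells $E_1,\dots,E_L$ of equal measure, whose diameters tend to zero as $L\to\infty$. Fix points $x_i\in E_i$ and a number $\kappa>0$. Let $p\in\Hc^{(q)}$ be a centered Gaussian vector with covariance $\kappa^{-1}I$, and let $\xi_1,\dots,\xi_L$ be standard Gaussians, all independent. Put
\[
f=\sum_{i=1}^L\big(p(x_i)+\xi_i\big)\one_{E_i}.
\]
Write $\xi=\sum_i\xi_i\one_{E_i}$ and let $L\to\infty$. By continuity, $\E\|f-p-\xi\|^2\to0$. We have $\E\|\xi\|^2=1$ and $\|\xi\|\to1$ in probability. The functions $\sqrt L\,\one_{E_i}$ are orthonormal, so $\E\|\Kc^{(q)}\xi\|^2\le\beta/L$. Since $\|f^\perp\|\le\|f-p\|$, we obtain
\begin{equation}\label{eq:hard}
\E\|f^{(q)}-p\|^2\to0,\qquad\E\|f^\perp\|^2\le1+o(1),\qquad(\|f^\perp\|-1)_+\to0\text{ in probability}.
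\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Condition on the internal randomness of the algorithm. A second query in a cell reveals nothing new. If $J$ is the set of queried cells, the likelihood of the transcript is proportional to $\prod_{i\in J}\exp(-(f(x_i)-p(x_i))^2/2)$, whether or not the queries are adaptive. So, given the transcript, $p$ is Gaussian with precision operator
\[
\Lambda=\kappa I+\sum_{i\in J}k_q(\cdot,x_i)\otimes k_q(\cdot,x_i),\qquad\tr\Lambda\le\beta(s+\kappa).
\]
The inequalities between the harmonic, geometric and arithmetic means give $\tr\Lambda^{-1}\ge\beta/(s+\kappa)$ and $\det\Lambda\le(s+\kappa)^\beta$.

The first of these bounds implies $\E\|y-p\|^2\ge\beta/(s+\kappa)$. Under the hypothesis of (a), \eqref{eq:hard} gives $\E\|y-p\|^2\le\epsilon+o(1)$. Letting $L\to\infty$ and then $\kappa\to0$ proves (a).

For (b), fix $R>\sqrt\epsilon$. By \eqref{eq:hard}, $\Pr[\|y-p\|\le R]\ge1/10-o(1)$. The conditional density of $p$ is at most $((s+\kappa)/(2\pi))^{\beta/2}$, and a ball of radius $R$ in $\mathbb R^\beta$ has volume at most $(2\pi eR^2/\beta)^{\beta/2}$. Passing to the limit in $L$, $\kappa$ and $R$ gives $(es\epsilon/\beta)^{\beta/2}\ge1/10$. Since $\beta\ge3$ and $10^{2/3}e<13$, part (b) follows.
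\end{proof}

\appendix

\section{Properties of Spherical Polynomials}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:fourth}]
We use Beckner's sharp Sobolev inequality~\cite{Bec}, the dual form of Lieb's sharp Hardy--Littlewood--Sobolev inequality. For $D\ge1$ and exponent $4$, it states that a polynomial $p=\sum_\ell p_\ell$, with $p_\ell$ a spherical harmonic of degree $\ell$, satisfies
\[
\|p\|_4^2\le\sum_\ell\gamma_\ell\|p_\ell\|^2,\qquad\gamma_\ell=\prod_{i=0}^{\ell-1}\frac{3D/4+i}{D/4+i}.
\]
The $\gamma_\ell$ increase with $\ell$, and $\beta_j\ge\prod_{i=1}^j(D+i)/i$. Hence
\[
\eta_j\le\frac{\gamma_j^2}{\beta_j}\le\frac{9j}{D+j}\prod_{i=1}^{j-1}\frac{i(3D+4i)^2}{(D+i)(D+4i)^2}=\frac{9j}{D+j}\prod_{i=1}^{j-1}\Big(1-\frac{D^3}{(D+i)(D+4i)^2}\Big).
\]
Every factor in the last product is at most $1$, and those with $i\le D$ are at most $49/50$. There are at least $\min\{j,D\}-1$ of the latter. Finally, $j/(D+j)\le\min\{j,D\}/D$.
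\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remez}]
A uniform point can be written as $x\cos\phi+z\sin\phi$. Here $z$ is a uniform unit vector orthogonal to $x$, and $\phi\in[-\pi,\pi]$ is independent of $z$ with density proportional to $|\sin\phi|^{D-1}$. Since $\int_0^{\pi/2}\sin^{D-1}\ge\pi/(2D)$, this density is at most $\frac{D}{2\pi}|\sin\phi|^{D-1}$. Concavity of the sine gives
\begin{equation}\label{eq:sine}
\int_0^{\lambda a}\sin^{D-1}\phi\,d\phi\ge\lambda^D\int_0^a\sin^{D-1}\phi\,d\phi\qquad(0\le\lambda\le1,\ 0\le a\le\pi).
\end{equation}
These two facts prove (a).

Let $T_{2j}$ be the Chebyshev polynomial of degree $2j$. From $T_{2j}(\sec a)=\cosh(2j\int_0^a\sec)$ we get
\begin{equation}\label{eq:cheb}
\tfrac12e^{2ja}\le T_{2j}(\sec a)\le e^{4ja}\qquad(0\le a\le\pi/3).
\end{equation}
For (b), take $\chi=T_{2j}\big(\cos(\phi/2)\sec(\theta/2)\big)/T_{2j}(\sec(\theta/2))$. As $T_{2j}$ is even, $\chi$ is a polynomial of degree $j$ in $\cos\phi$. The stated bounds follow from \eqref{eq:cheb} and from $|T_{2j}|\le1$ on $[-1,1]$.

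For (c) and (d), fix $z$. Then $F$ is a trigonometric polynomial of degree at most $j$ in $\phi$. Let $\ell>0$ be the length of $\{\phi:|F|>1\}$. If $\ell<2\pi$, the sharp Remez inequality~\cite[Theorem~1.1]{TY} bounds the maximum of such a polynomial by $T_{2j}(\sec(\ell/4))$. Thus
\[
e^v\le T_{2j}(\sec(\ell/4)).
\]
We have $\sec(\ell/4)\le2\pi/(2\pi-\ell)$, and $T_{2j}(a)\le(2a)^{2j}$ for $a\ge1$. So $2\pi-\ell\le4\pi e^{-v/(2j)}$, which also holds if $\ell=2\pi$. The density bound now proves (c).

If $v\le j$, then $\ell\ge v/j$: either $\ell>1$, or \eqref{eq:cheb} gives $e^v\le e^{j\ell}$. Among sets of length $\ell$, the least likely value set for $\phi$ consists of the angles within $\ell/4$ of $0$ or $\pm\pi$. By \eqref{eq:sine} with $a=\pi/2$, it has probability at least $(\ell/(2\pi))^D$. Averaging over $z$ proves (d).
\end{proof}

\section{The Fraction of Small Eigenvalues}\label{app:gap}

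This section proves Lemma~\ref{lem:gap}. All operators act on $\Hc^{(j)}$. Write $\eta=\eta_j$ and $\nu=\beta_j\mu$. Let $u_x=k_j(\cdot,x)/\sqrt{\beta_j}$, which is a unit vector, and let $P_x=u_x\otimes u_x$. Then
\begin{equation}\label{eq:mom}
\int P_x\,d\nu(x)=I,\qquad\int\langle p,u_x\rangle^4\,d\nu(x)\le\eta\|p\|^4,\qquad\int|\langle p,u_x\rangle|^3\,d\nu(x)\le\sqrt\eta\,\|p\|^3.
\end{equation}
The third relation follows from the first two by Cauchy--Schwarz. We start with a deterministic inequality.

\begin{claim}[Products of Four Kernels]\label{cl:four}
Let $A,A'\succeq0$ and $A_1,\dots,A_6\in\{A,A'\}$. Let $\sigma_1,\dots,\sigma_6\ge0$ have sum $\sigma>0$, and put $g_i(x,y)=|\langle u_x,e^{-\sigma_iA_i}u_y\rangle|$. Then
\[
J:=\iint\Big(\prod_{i=1}^4g_i(x,y)\Big)g_5(y,y)\,g_6(y,y)\,d\nu(x)\,d\nu(y)\le2\sqrt\eta\,\big(\tr e^{-\sigma A}+\tr e^{-\sigma A'}\big).
\]
\end{claim}

\begin{proof}
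Let $M(y)=\max\{\langle u_y,e^{-\sigma A}u_y\rangle,\langle u_y,e^{-\sigma A'}u_y\rangle\}$. Then $\int M\,d\nu\le\tr e^{-\sigma A}+\tr e^{-\sigma A'}$, so it suffices to prove $J\le2\sqrt\eta\int M\,d\nu$. Jensen's inequality for the spectral measure of $A_i$ at $u_y$ gives
\[
g_i(y,y)\le M(y)^{\sigma_i/\sigma},\qquad\text{and}\qquad\|e^{-\sigma_iA_i}u_y\|\le M(y)^{\sigma_i/\sigma}\ \text{ if }\sigma_i\le\sigma/2.
\]
If $\sigma_1,\dots,\sigma_4\le\sigma/2$, then H\"older's inequality in $x$ and \eqref{eq:mom} give $J\le\eta\int M\,d\nu$. This is enough because $\eta\le1$.

Otherwise we may assume $\sigma_1>\sigma/2$. Put $\sigma'=\sigma_2+\sigma_3+\sigma_4$ and $\sigma''=\sigma_5+\sigma_6$. The kernel $g_2g_3g_4$ is symmetric, and H\"older's inequality and \eqref{eq:mom} give
\[
\int(g_2g_3g_4)(x,y)\,d\nu(x)\le\sqrt\eta\,M(y)^{\sigma'/\sigma}.
\]
Let $(\lambda_\ell,\psi_\ell)$ be an orthonormal eigensystem of $A_1$, and put $\chi_\ell(x)=\langle\psi_\ell,u_x\rangle$. Then $\int\chi_\ell^2\,d\nu=1$, $\sum_\ell\chi_\ell^2\equiv1$, and $g_1(x,y)\le\sum_\ell e^{-\sigma_1\lambda_\ell}|\chi_\ell(x)\chi_\ell(y)|$. Also
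\[
|\chi_\ell(x)\chi_\ell(y)|\,M(y)^{\sigma''/\sigma}\le\tfrac12e^{-\sigma''\lambda_\ell}\chi_\ell(x)^2+\tfrac12e^{\sigma''\lambda_\ell}M(y)^{2\sigma''/\sigma}\chi_\ell(y)^2.
\]
Integrate out $y$ in the first term and $x$ in the second. This gives
\[
J\le\frac{\sqrt\eta}2\sum_\ell\int\chi_\ell^2\Big(e^{-(\sigma_1+\sigma'')\lambda_\ell}M^{\sigma'/\sigma}+e^{-(\sigma_1-\sigma'')\lambda_\ell}M^{(\sigma'+2\sigma'')/\sigma}\Big)d\nu.
\]
Since $\sigma_1\ge\sigma''$, each term in parentheses is a weighted geometric mean of $e^{-\sigma\lambda_\ell}$ and $M$, and so is at most their sum. Hence $J\le\sqrt\eta\,(\tr e^{-\sigma A_1}+\int M\,d\nu)\le2\sqrt\eta\int M\,d\nu$.
\end{proof}

Let $\alpha=h/(2\beta_j)\ge64$. Let $\Xi$ be a Poisson process with intensity $\alpha\nu$, and set $A=\sum_{w\in\Xi}P_w$. Define
\[
a_x(\sigma)=\langle u_x,e^{-\sigma A}u_x\rangle,\qquad\tilde a_x(\sigma)=\langle u_x,e^{-\sigma(A+P_x)}u_x\rangle,\qquad L(\sigma)=\beta_j^{-1}\,\E\tr e^{-\sigma A}.
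\]
By rotation invariance, $\E a_x(\sigma)=L(\sigma)$ for every $x$. We will use Duhamel's formula
\begin{equation}\label{eq:duh}
e^{-\sigma A}-e^{-\sigma(A+P_y)}=\int_0^\sigma e^{-(\sigma-z)A}P_y\,e^{-z(A+P_y)}\,dz.
\end{equation}
Writing $*$ for convolution on $[0,\infty)$, it gives $a_x-\tilde a_x=a_x*\tilde a_x$. Therefore
\begin{equation}\label{eq:ab}
0\le\tilde a_x\le a_x,\qquad\tilde a_x\ge a_x-a_x*a_x.
\end{equation}

We need two standard identities for Poisson processes~\cite[Theorems~4.1 and~20.2]{LP}. The Mecke equation says that $\E\sum_{w\in\Xi}F(w,\Xi)=\alpha\int\E F(x,\Xi\cup\{x\})\,d\nu(x)$ for $F\ge0$. The covariance identity says that, for bounded functionals $F_1,F_2$,
\begin{equation}\label{eq:cov}
\Cov(F_1(\Xi),F_2(\Xi))=\alpha\int_0^1\E\int\nabla_yF_1(\Xi)\,\nabla_yF_2(\Xi_\vartheta)\,d\nu(y)\,d\vartheta.
\end{equation}
Here $\nabla_yF(\Xi)=F(\Xi\cup\{y\})-F(\Xi)$. The process $\Xi_\vartheta$ keeps each point of $\Xi$ with probability $\vartheta$ and adds an independent Poisson process of intensity $(1-\vartheta)\alpha\nu$. It has the same law as $\Xi$.

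\begin{claim}[Approximate Factorization]\label{cl:cov}
For $0\le z\le\sigma$,
\[
|\Cov(a_x(z),a_x(\sigma-z))|\le\alpha\sqrt\eta\,\sigma^2(1+\sigma/4)^2L(\sigma).
\]
\end{claim}

\begin{proof}
Put $E_z(x,y)=\langle u_x,e^{-zA}u_y\rangle$. Substituting the adjoint of \eqref{eq:duh} into \eqref{eq:duh} gives
\begin{align*}
\nabla_ya_x(z)={}&-\int_0^zE_{z_1}(x,y)E_{z-z_1}(x,y)\,dz_1\\
&+\iint_{\substack{z_1,z_2\ge0\\z_1+z_2\le z}}E_{z_1}(x,y)E_{z_2}(x,y)\,\tilde a_y(z-z_1-z_2)\,dz_1\,dz_2.
\end{align*}
By \eqref{eq:ab} and $E_0(y,y)=1$, the quantity $|\nabla_ya_x(z)|$ is at most the integral of $|E_{z_1}(x,y)E_{z_2}(x,y)|E_{z_3}(y,y)$ against a deterministic measure of mass $z+z^2/2$ on the simplex $z_1+z_2+z_3=z$.

The covariance does not depend on $x$. Integrate \eqref{eq:cov} against $d\nu(x)$, and apply Claim~\ref{cl:four} with $A'$ built from $\Xi_\vartheta$. We obtain
\[
\beta_j\,|\Cov(a_x(z),a_x(\sigma-z))|\le\alpha\Big(z+\frac{z^2}2\Big)\Big(\sigma-z+\frac{(\sigma-z)^2}2\Big)\cdot4\sqrt\eta\,\beta_jL(\sigma).
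\]
The product of the two parentheses is at most $\frac14\sigma^2(1+\sigma/4)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The Mecke equation gives $-\beta_jL'(\sigma)=\E\tr(Ae^{-\sigma A})=\alpha\beta_j\,\E\tilde a_x(\sigma)$. By \eqref{eq:ab},
\[
L'\le-\alpha L+\alpha\,\E[a_x*a_x].
\]
Let $\sigma_*=\frac12(\alpha\sqrt\eta)^{-1/5}$. We check that $\E[a_x*a_x]\le L*L+L/2$ on $[0,\sigma_*]$. If $\sigma\le1/2$, this follows from Jensen's inequality in the form $a_x(z)a_x(\sigma-z)\le a_x(\sigma)$. If $1/2\le\sigma\le\sigma_*$, it follows from Claim~\ref{cl:cov}, because
\[
\alpha\sqrt\eta\,\sigma^3(1+\sigma/4)^2\le\tfrac{81}{16}\,\alpha\sqrt\eta\,\sigma^5\le\tfrac12.
\]
So on $[0,\sigma_*]$ the function $R(\sigma)=e^{\alpha\sigma/4}L(\sigma)$ satisfies $R(0)=1$ and $R'\le-\frac\alpha4R+\alpha\,R*R$. Let $\Phi(\sigma)=\int_0^\sigma R$. Integrating, and using $\int_0^\sigma R*R\le\Phi(\sigma)^2$, we get
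\[
0<R\le1-\frac\alpha4\Phi+\alpha\Phi^2.
\]
At $\Phi=1/8$ the right side would equal $1-\alpha/64\le0$. By continuity $\Phi<1/8$ throughout, and hence $R\le1$. We conclude that $L(\sigma_*)\le e^{-\alpha\sigma_*/4}$.

It remains to pass to exactly $h$ points. The process $\Xi$ has $h/2$ points on average, so it has at most $h$ points with probability at least $1/2$. Adding a point decreases $\tr e^{-\sigma_*A}$, and $\sum_{i\le h}P_{w_i}=2\alpha G_{j,h}$. Therefore
\[
\E\tr e^{-2\alpha\sigma_*G_{j,h}}\le2\beta_je^{-\alpha\sigma_*/4}.
\]
Each eigenvalue of $G_{j,h}$ in $[0,1/16]$ contributes at least $e^{-\alpha\sigma_*/8}$ to the trace. Thus $N_{j,h}(1/16)\le2e^{-\alpha\sigma_*/8}$. Finally, $\alpha\sigma_*/8=\frac1{16}\alpha^{4/5}\eta^{-1/10}\ge\frac1{32}(h/\beta_j)^{4/5}\eta^{-1/10}$.
\end{proof}

\section{The Probability of an Unstable Point}\label{app:unstable}

This section proves Lemma~\ref{lem:unstable}. Fix $x$, and let $\mathsf P(v)$ be the probability that $x$ is $v$-unstable. It is nonincreasing in $v$. We bound it in two ranges of $v$, each time with the following tool.

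\begin{claim}[Sample Compression]\label{cl:helly}
Let $W\subseteq\Hc^{(m)}$ be a subspace of dimension at most $\Delta$, let $\Cc\subseteq W$ be closed and convex, and let $B\subseteq\Sp$ be measurable. Suppose that $a\in(0,1)$ and that $\mu(B\cap\{|F|>1\})\ge a$ for every $F\in\Cc$. Then, for $h\ge\Delta$ independent uniform points,
\[
\Pr\big[\exists F\in\Cc:\ |F(w_i)|\le1\text{ for all }i\le h\big]\le\sum_{0\le\ell\le\Delta}\binom h\ell\mu(B)^\ell(1-a)^{h-\ell}.
\]
\end{claim}

\begin{proof}
For $I\subseteq[h]$, let $F_I$ be the unique element of least norm in $\{F\in\Cc:|F(w_i)|\le1\text{ for }i\in I\}$, when this set is nonempty. Let $J=\{i:w_i\in B\}$. On the event in question, $F_J$ exists.

The convex set $\{F\in\Cc:\|F\|<\|F_J\|\}$ and the slabs $\{F\in W:|F(w_i)|\le1\}$ for $i\in J$ have no common point. By Helly's theorem, some subfamily of at most $\dim W+1$ of these sets has no common point. The slabs all contain $0$, so this subfamily includes the first set. Hence $F_J=F_I$ for some $I\subseteq J$ with $|I|\le\Delta$.

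For this $I$, the points indexed by $I$ lie in $B$, and all other points avoid $B\cap\{|F_I|>1\}$. For a fixed $I$, the function $F_I$ depends only on $(w_i)_{i\in I}$, so this event has probability at most $\mu(B)^{|I|}(1-a)^{h-|I|}$. Sum over $I$.
\end{proof}

\begin{claim}[Global Bound]\label{cl:global}
If $v\ge4m\log(8D)$, then $\mathsf P(v)\le e^{-tv/4}$.
\end{claim}

\begin{proof}
If $x$ is $v$-unstable, rescaling the witness gives $F\in\Hc^{(m)}$ with $F(x)=e^v$ and $|F(w_i)|\le1$ for all $i\le n$. Apply Claim~\ref{cl:helly} with $W=\Hc^{(m)}$, $B=\Sp$, $\Cc=\{F:F(x)\ge e^v\}$ and $h=n$. By Lemma~\ref{lem:remez}(c) we may take $1-a=2De^{-v/(2m)}$. Since $\beta_m\le n/2$ and $n\ge2tm$,
\[
\mathsf P(v)\le2^n\big(2De^{-v/(2m)}\big)^{n/2}=\big(8De^{-v/(2m)}\big)^{n/2}\le e^{-vn/(8m)}\le e^{-tv/4}.\qedhere
\]
\end{proof}

The next bound starts at a threshold that does not depend on $q$. This is where the logarithm is removed.

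\begin{claim}[Local Bound]\label{cl:local}
There are absolute constants $C_0\ge1$ and $c_0>0$ such that, whenever $t$ exceeds an absolute constant and $C_0D^{10}\le v\le r$, we have $\mathsf P(v)\le2\exp(-c_0tD^2v)$.
\end{claim}

\begin{proof}
Here $r\ge1$, so $q\ge D$ and $Dr\le m\le5Dr$. Put
\[
B=B(x,v/r),\qquad V=\beta_m\mu(B),\qquad\zeta=(126D)^{-D},\qquad h=n/2=t\beta_m.
\]
The first $h$ points will control all polynomials concentrated on $B$, apart from a subspace of small dimension. The other $h$ points will control that subspace.

\paragraph{The Exceptional Subspace.} Define a self-adjoint operator $H$ on $\Hc^{(m)}$ by
\[
\langle p,Hp\rangle=\langle p,G_{m,h}p\rangle+\int_{B^c}p^2\,d\mu.
\]
Let $W$ be its spectral subspace for $[0,1/200]$, and let $\Pi$ be its spectral projection for $[0,1/100]$. Put $Z=\tr(2I-200H)_+$. Then $\dim W\le Z\le2\rank\Pi$.

We first bound $\E Z$. Let $\Pi_0$ be the spectral projection of $G_{m,h}$ for $[0,1/16]$. A unit vector $\psi$ in the range of $\Pi$ satisfies $\|\one_{B^c}\psi\|\le1/10$ and $\|(I-\Pi_0)\psi\|\le4/10$. Hence $\|\one_B\Pi_0\psi\|\ge1/2$. Summing over an orthonormal basis of that range gives
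\[
\rank\Pi\le4\|\one_B\Pi_0\|_{\rm HS}^2=4\int_B\|\Pi_0k_m(\cdot,y)\|^2\,d\mu(y).
\]
By rotation invariance, the integrand has expectation $\E\rank\Pi_0$ at every $y$. Thus $\E Z\le8V\,N_{m,h}(1/16)$. Since $U\ge D\log(8D)$, \eqref{eq:gap} gives $\E Z\le\zeta^2V/2$ once $t$ exceeds an absolute constant.

For the upper tail we use the following result of~\cite[Corollary~3]{BLM}. Let $Z^{(i)}$ be the value of $Z$ after $w_i$ is replaced by an independent copy $y$. If $\sum_i\E_y(Z-Z^{(i)})_+^2\le b$ almost surely, then $\Pr[Z>\E Z+z]\le e^{-z^2/(4b)}$ for all $z>0$.

Now $Z$ is the maximum of $\tr\big(\Pi'(2I-200H)\big)$ over orthogonal projections $\Pi'$, and the maximum is attained at $\Pi$. Using the same $\Pi$ after the replacement gives $Z-Z^{(i)}\le\frac{200}{h}\|\Pi k_m(\cdot,y)\|^2$. Moreover $\E_y\|\Pi k_m(\cdot,y)\|^4\le\beta_m\rank\Pi$. Every unit vector in the range of $\Pi$ has at least half its energy on $B$, so $\rank\Pi\le2V$ by \eqref{eq:lev}. We may therefore take $b=8\cdot10^4\,V/t$, and we obtain
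\begin{equation}\label{eq:first}
\Pr[\dim W>\zeta^2V]\le\exp(-ct\zeta^4V).
\end{equation}

\paragraph{Moving the Witness into $W$.} Let
\[
\Cc=\Big\{F\in W:\ F(x)\ge e^{v/2},\ \int_{B^c}F^2\,d\mu\le1/\beta_m\Big\}.
\]
This set is closed and convex, and it depends only on the first $h$ points. We show that if $x$ is $v$-unstable, then some $F\in\Cc$ has $|F(w_i)|\le1$ for all $i\le n$.

Normalize the witness $g$ so that $g(x)=1$. Then $\sum_{i\le n}g(w_i)^2<e^{-2v}$ and $\|g\|^2<2/\beta_r$. Let $\chi$ be the window of Lemma~\ref{lem:remez}(b) with degree $r$ and $\theta=v/r$. The product $p=\chi g\in\Hc^{(m)}$ satisfies $p(x)=1$, $|p(w_i)|\le e^{-v}$ for all $i\le n$, and
\[
\beta_m\langle p,Hp\rangle\le e^{-2v}+8\Gamma e^{-2v}\le9\Gamma e^{-2v}.
\]
Let $p_W$ be the orthogonal projection of $p$ onto $W$. Since $W$ is a spectral subspace of $H$, we have $\|p-p_W\|^2\le200\langle p,Hp\rangle$ and $\langle p_W,Hp_W\rangle\le\langle p,Hp\rangle$. With \eqref{eq:lev}, this gives
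\[
\|p-p_W\|_\infty\le43\sqrt\Gamma\,e^{-v},\qquad\beta_m\int_{B^c}p_W^2\,d\mu\le9\Gamma e^{-2v}.
\]
Because $\Gamma\le(8D)^D$, a large enough $C_0$ ensures $88\sqrt\Gamma\le e^{v/2}$. Then $F=2e^{v/2}p_W$ lies in $\Cc$, and $|F(w_i)|\le88\sqrt\Gamma\,e^{-v/2}\le1$ for all $i\le n$.

\paragraph{Using the Remaining Points.} Let $F\in\Cc$. Lemma~\ref{lem:remez}(d) gives $\mu\{|F|>1\}\ge(v/(4\pi m))^D$. By Markov's inequality and \eqref{eq:dim}, the part of this set outside $B$ has measure at most $1/\beta_m\le(D/m)^D$. If $C_0\ge8\pi$, this is at most half of the lower bound. Using $m\le5Dr$ and Lemma~\ref{lem:remez}(a), we get
\[
\mu(B\cap\{|F|>1\})\ge\frac12\Big(\frac{v}{4\pi m}\Big)^D\ge\frac{(v/r)^D}{2(20\pi D)^D}\ge\zeta\mu(B).
\]
Condition on the first $h$ points, and suppose that $\dim W\le\Delta:=\zeta^2V$. Note that $\Delta\le h/2$ and $h\mu(B)=tV$. Apply Claim~\ref{cl:helly} to the other $h$ points. The conditional probability that $x$ is $v$-unstable is at most
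\[
e^{-\zeta tV/2}\sum_{0\le\ell\le\Delta}\frac{(tV)^\ell}{\ell!}\le e^{-\zeta tV/2}\,(4/\zeta)^\Delta\,e^{\zeta tV/4}\le e^{4\zeta V-\zeta tV/4}\le e^{-\zeta tV/8}.
\]
Together with \eqref{eq:first}, this gives $\mathsf P(v)\le2\exp(-ct\zeta^4V)$.

Finally, $\beta_m\ge r^D$ and Lemma~\ref{lem:remez}(a) give $V\ge(v/\pi)^D$. Hence $\zeta^4V\ge(c_1v/D^4)^D$ with $c_1=1/(126^4\pi)$. Take $C_0\ge1/c_1$, so that $c_1v/D^4\ge D^6$. Then $(c_1v/D^4)^D\ge c_1D^2v$. For $D=1$ this is an equality, and for $D\ge2$ the left side is at least $(c_1v/D^4)\cdot D^6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unstable}]
Take $C_1=20C_0$ and let $v\ge C_1U$. If $v\ge4m\log(8D)$, Claim~\ref{cl:global} applies.

This always happens when $r<C_0D^{10}$. Indeed, in that case either $q<D$ and $m=q$, or $q\ge D$ and $m\le5Dr\le5C_0D^{11}$. In both cases $4m\log(8D)\le20C_0U$.

It remains to treat $r\ge C_0D^{10}$ and $v<4m\log(8D)\le60D^2r$. Then $v'=\min\{v,r\}$ lies in the range of Claim~\ref{cl:local}, and $D^2v'\ge v/60$. Hence $\mathsf P(v)\le\mathsf P(v')\le2e^{-c_0tv/60}\le e^{-8v}$, once $t$ exceeds an absolute constant.
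\end{proof}

\section{Analysis of the Reconstruction Algorithm}\label{app:alg}

We first analyze the gradient steps. On the second batch of points define
\[
\mathcal S(y)=y+\frac1{n'}\sum_{i=1}^{n'}(f-y)(w_i')\,k_q(\cdot,w_i')\qquad\text{for }y\in\Hc^{(q)}.
\]

\begin{claim}[Two Gradient Steps]\label{cl:steps}
If $n'\ge\beta$, then every fixed $y_0\in\Hc^{(q)}$ satisfies
\[
\E\|\mathcal S(\mathcal S(y_0))-f^{(q)}\|^2\le\frac\beta{n'}\|f^\perp\|^2+6\Big(\frac\beta{n'}\Big)^2\|f-y_0\|^2.
\]
\end{claim}

\begin{proof}
Let $g=f-y_0$ and $\phi_i=k_q(\cdot,w_i')$. Put
\[
X_i=\phi_i\otimes\phi_i-I,\qquad\xi_i=f^\perp(w_i')\,\phi_i,\qquad\zeta_i=g(w_i')\,\phi_i-\Kc^{(q)}g.
\]
These have mean zero, and the triples $(X_i,\xi_i,\zeta_i)$ are independent. Since $\|\phi_i\|^2=\beta$,
\[
\|X_i\|_{op}\le\beta,\qquad\E X_i^2\preceq\beta I,\qquad\E\|\xi_i\|^2=\beta\|f^\perp\|^2,\qquad\E\|\zeta_i\|^2\le\beta\|g\|^2.
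\]
Denote averages over $i\le n'$ by a bar. Then $\mathcal S(y_0)-f^{(q)}=\bar\zeta$, and so $\mathcal S(\mathcal S(y_0))-f^{(q)}=\bar\xi-\bar X\bar\zeta$.

We have $\E\|\bar\xi\|^2=\beta\|f^\perp\|^2/n'$. In the cross term only triples of equal indices contribute. Using $\|f^\perp\|\le\|g\|$,
\[
|\E\langle\bar\xi,\bar X\bar\zeta\rangle|=(n')^{-2}|\E\langle\xi_1,X_1\zeta_1\rangle|\le(\beta/n')^2\|g\|^2.
\]
In the last term only quadruples with no isolated index contribute:
\[
(n')^4\,\E\|\bar X\bar\zeta\|^2=n'\,\E\|X_1\zeta_1\|^2+n'(n'-1)\Big(\E\|X_1\zeta_2\|^2+\E\langle X_1\zeta_2,X_2\zeta_1\rangle+\|\E X_1\zeta_1\|^2\Big).
\]
The first expectation is at most $\beta^3\|g\|^2$. Each of the three terms in parentheses is at most $\beta^2\|g\|^2$, by $\E X_1^2\preceq\beta I$ and Cauchy--Schwarz. Thus $\E\|\bar X\bar\zeta\|^2\le4(\beta/n')^2\|g\|^2$. Expanding $\|\bar\xi-\bar X\bar\zeta\|^2$ proves the claim.
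\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin by identifying the output. Almost surely, for every $j\le m$, the points $w_1,\dots,w_n$ determine $\Hc^{(j)}$. The range of $\K_j$ is the set of value vectors of $\Hc^{(j)}$ at these points. So each $p\in\Hc^{(j)}$ with value vector $\bm p$ satisfies
\begin{equation}\label{eq:rep}
p=\sum_{i=1}^n(\K_j^\dagger\bm p)_i\,k_j(\cdot,w_i).
\end{equation}
The matrix $[b_\ell(w_i)]_{i,\ell}$ is the orthogonal projection onto the range of $\K_Q$, that is, $\K_Q\K_Q^\dagger$. The value vector of $\Tc f$ is therefore $\beta_r^{-1}((\K_Q\K_Q^\dagger)\circ\K_r)\bm f$. By \eqref{eq:rep}, the vector in line~\ref{line:taper} satisfies $\Tc f=\sum_i\bm z_ik_{q+2r}(\cdot,w_i)$. Projecting gives
\[
y_0:=\sum_i\bm z_i\,k_q(\cdot,w_i)=\Kc^{(q)}\Tc f.
\]
If $y=\sum_i\bm z_ik_q(\cdot,w_i)$, then $\mathcal S(y)-y$ has value vector $\frac1{n'}\bm M^\top(\bm f'-\bm M\bm z)$. By \eqref{eq:rep}, each pass of line~\ref{line:step} applies $\mathcal S$. The output is thus $y=\mathcal S(\mathcal S(y_0))$.

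\paragraph{Accuracy.} Theorem~\ref{thm:taper} gives $\E\|f-y_0\|^2=\|f^\perp\|^2+\E\|y_0-f^{(q)}\|^2\le26\|f^\perp\|^2$. The second batch is independent of $y_0$. With $\lambda=n'/\beta\ge\epsilon^{-1}+156$, Claim~\ref{cl:steps} yields
\[
\E\|y-f^{(q)}\|^2\le\Big(\frac1\lambda+\frac{156}{\lambda^2}\Big)\|f^\perp\|^2\le\frac{\|f^\perp\|^2}{\lambda-156}\le\epsilon\|f^\perp\|^2.
\]

\paragraph{Runtime and Sample Complexity.} By \eqref{eq:facts}, the number of samples is $n+n'\le\beta/\epsilon+(157+4e^3t)\beta$. Forming the matrices costs $\bigo(n^2d+nn'd)$. The pseudoinverses and the one matrix product cost $\bigo(n^\omega)$. The remaining operations cost $\bigo(n^2+nn')$. The output is a sum of $n=\bigo(\beta)$ kernels, so it can be evaluated in time $\bigo(\beta d)$.

\paragraph{High Probability.} Run the algorithm independently $\lceil8\log(1/\delta)\rceil$ times with accuracy $\epsilon/36$. Call an output good if it lies within $R=\frac13\sqrt\epsilon\,\|f^\perp\|$ of $f^{(q)}$. By Markov's inequality, each output is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-\delta$.

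Around each output, take the smallest closed ball that contains more than half of the outputs. Return the center of the smallest of these balls. The required distances can be computed from $\langle k_q(\cdot,w),k_q(\cdot,w')\rangle=k_q(w,w')$. If more than half of the outputs are good, the chosen ball has radius at most $2R$ and contains a good output. Its center is then within $3R=\sqrt\epsilon\,\|f^\perp\|$ of $f^{(q)}$.
\end{proof}

\section{Lower Bound: Dependence on the Failure Probability}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Run the algorithm on $f=0$, and let $\mathcal E$ be the event that it returns $0$. This is the only correct answer, so $\Pr[\mathcal E]\ge3/4$. For a cap $B=B(x,1/q)$, let $X$ be the number of queries of this run that fall in $B$. Averaging over $x$, we can fix a center such that $\E[X\mid\mathcal E]\le s\mu(B)$. By \eqref{eq:dim} and Lemma~\ref{lem:remez}(a), $\beta\mu(B)\ge(\pi D)^{-D}$. Hence $a:=4\epsilon/(\beta\mu(B))\le1/2$.

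On a great circle through $x$, the function $k_q(x,\cdot)$ is a trigonometric polynomial of degree at most $q$. It attains its maximum modulus $\beta$ at $x$. By Bernstein's inequality its second derivative is at most $q^2\beta$ in absolute value, so $k_q(x,\cdot)\ge\beta/2$ on $B$. Let $E\subseteq B$ have measure at least $a\mu(B)=4\epsilon/\beta$, and let $f=\one_E$. Then $f^{(q)}(x)\ge\beta\mu(E)/2$, and \eqref{eq:lev} gives
\[
\|f^{(q)}\|^2\ge\frac{\beta\mu(E)^2}4\ge\epsilon\|f\|^2>\epsilon\|f^\perp\|^2.
\]
So $0$ is an incorrect answer for every such $f$.

Split $B$ into $L$ pieces of equal measure, and let $E$ be the union of $\lceil aL\rceil$ of them, chosen uniformly at random. Given the run on the zero function, $E$ avoids all of its queries with probability at least $(1-a)^X-o(1)$ as $L\to\infty$. If this happens and $\mathcal E$ holds, the algorithm with the same internal randomness returns $0$ on $\one_E$ and fails. Jensen's inequality and $1-a\ge e^{-2a}$ now give
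\[
\delta\ge\tfrac34\,\E\big[(1-a)^X\mid\mathcal E\big]\ge\tfrac34e^{-2as\mu(B)}=\tfrac34e^{-8\epsilon s/\beta}.
\]
Thus $s\ge\frac{\beta}{8\epsilon}\log\frac3{4\delta}\ge\frac\beta{16\epsilon}\log\frac1\delta$.
\end{proof}

\end{document}
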